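# Prescribed Rank Paths and a Lower Bound on Warm Starts for Low-Rank Inducing Norms

Claude

*Autonomous unpublished manuscript*

The proximal mapping of a low-rank inducing norm can be evaluated by a nested binary search over two integers $(t,s)$. In a matrix completion experiment, Grussler and Giselsson saw these integers level off along the Douglas–Rachford iteration, and they proposed to reuse them as warm starts.

We show that in the worst case a warm start saves only a constant number of tests per iteration in the search for $s$. For every unitarily invariant low-rank inducing norm, we construct a matrix completion problem with a unique solution and the following property. Every infinite sequence in a fixed interval of integers is the sequence of ranks of a linearly convergent run from a suitable starting point. If the $n\times n$ solution has rank $R$, where $R$ is at least the rank parameter $r$ of the norm, the interval has length proportional to $\min\{R,n-R\}$. Consequently, every deterministic rule that finds $s$ by yes/no tests needs $\log_2(n-r)-\mathcal O(1)$ tests per iteration on some convergent run. Binary search without a warm start attains this bound.

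***Key words.*** Low-rank inducing norms, matrix completion, Douglas–Rachford splitting, rank identification, lower bounds

## 1 Introduction

### Background

A unitarily invariant norm $\|\cdot\|_g$ and a rank parameter $r$ define the low-rank inducing norm
$$\|\cdot\|_{g,r*}:=\big(\|\cdot\|_g+\chi_{\operatorname{rank}(\cdot)\le r}\big)^{**},$$
where $\chi$ is the indicator function and $(\cdot)^{**}$ is the convex envelope [9]. The choice $r=1$ gives a multiple of the nuclear norm.

Grussler and Giselsson [10] compute the proximal mappings of all these norms by searching for a pair $(t,s)\in\{1,\dots,r\}\times\{0,\dots,n-r\}$. Each step solves a reduced problem and tests one inequality on its solution. For a given $t$, the search over $s$ takes at most $\lceil\log_2(n-r+1)\rceil$ tests.

### Problem

The case study in [10, Section 5] is a completion problem
$$\underset{X}{\text{minimize}}\ \ \|X\|_{g,r*}\quad\text{subject to}\quad X\in\mathcal L:=\{X: X_{jl}=\bar X_{jl},\ (j,l)\in\mathcal I\},\tag{1}$$
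with $g=\ell_\infty$. It is solved by Douglas–Rachford splitting [13]:
$$X_i=\operatorname{prox}_{\gamma\|\cdot\|_{g,r*}}(Z_i),\qquad Z_{i+1}=Z_i+\Pi_{\mathcal L}(2X_i-Z_i)-X_i.\tag{2}$$

In that experiment the search parameters $(t_i,s_i)$ reach a plateau. The authors suggest initializing each search with the previous values, and computing only a predefined number of singular values. We ask how much the previous values can be guaranteed to help once (2) is converging quickly.

### Contribution

We prove that the path $(s_i)$ can be prescribed at will within a long interval (Theorem 1). The problem (1) is fixed, and only the starting point depends on the path. The result covers every gauge $g$. It includes the setting of the case study, in which the unique solution has rank $r$ and equal nonzero singular values.

A counting argument then shows that the inner binary search of [10] is optimal up to an additive constant, even on average over an infinite run (Corollary 1). This holds against all deterministic rules that use yes/no tests, however much of the past they remember.

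These are worst-case statements. The instances violate strict complementarity, and the absolute constants are very large. The starting points are chosen near a fixed point, whereas the experiment in [10] starts from zero. Our results do not contradict that experiment.

Binary searches for the Frobenius case appear in [3, 7]. Douglas–Rachford splitting is known to identify an active manifold in finite time under a non-degeneracy condition [11, 12]. Without this condition, the closest results are those of Fadili, Malick and Peyré [8] and Díaz et al. [6]. They confine the late iterates to a union of strata, but do not describe the motion among these strata. For basis pursuit, Demanet and Zhang [5, Section 2.5] list infinite switching as a case that they can neither exclude nor observe. Our construction uses the curvature of matrix norms and does not address that vector problem. Periodic sign patterns occur in [15], but for a three-block method that fails to converge. We know of no earlier convergent run of (2) whose rank was proved to change infinitely often.

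Several tools are borrowed. Reading digits with saturated linear functions follows Siegelmann and Sontag [14], and gating two registers by a clock follows Branicky [1]. Writing a chaotic signal as a weighted average of future digits is an idea of Corron et al. [4]. Nonlinear terms are removed by the classical Lyapunov–Perron method.

### Outline

Sections 2 and 3 fix notation and relate low-rank inducing norms to singular value thresholding. Section 4 states the main result and its consequence for the search. Section 5 describes the completion problems, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Preliminaries

The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\dots$. A *symmetric gauge function* $g$ is a norm that is invariant under permutations and sign changes, and $\|X\|_g:=g(\sigma(X))$. Thus $\|\cdot\|_{\ell_1}$ is the nuclear norm and $\|\cdot\|_{\ell_2}$ is the Frobenius norm.

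Absolute values of vectors and matrices are taken entrywise, and $|M|_\Sigma:=\sum_{j,l}|M_{jl}|$. The indicator vector of a set $\mathcal A$ is $\mathbf 1_{\mathcal A}$. A number is *dyadic* if it is an integer divided by a power of two.

The operator $\mathcal D_\tau$ replaces each singular value $\sigma$ by $\max\{\sigma-\tau,0\}$. It is the proximal mapping of $\tau\|\cdot\|_{\ell_1}$ [2, Theorem 2.1], and so it is nonexpansive.

For $\Gamma=\mathbb Z_2^d$, the Hadamard matrix $H_{kk'}:=|\Gamma|^{-1/2}(-1)^{k\cdot k'}$ is symmetric and orthogonal. For $z\in\mathbb R^\Gamma$,
$$\big(H\operatorname{diag}(z)H\big)_{kk'}=|\Gamma|^{-1/2}(Hz)_{k+k'}.\tag{3}$$
These matrices are exactly those whose entries depend only on $k+k'$. We call them *convolutions*.

## 3 Low-Rank Inducing Norms

Let $X=\operatorname{prox}_{\gamma\|\cdot\|_{g,r*}}(Z)$ and $y=\sigma(Z-X)$. The search parameters of [10] describe the group of entries of $y$ that equal $y_r$:
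$$y_{r-t}>y_{r-t+1}=\dots=y_{r+s}>y_{r+s+1},$$
where $y_0=\infty$ and $y_{n+1}=-\infty$. We write $(t_i,s_i)$ for the parameters at $Z_i$. Throughout,
$$\theta:=\tfrac1r\,g(\mathbf 1_{\{1,\dots,r\}}),\qquad \tau:=\gamma\theta.$$

The following elementary lemma lets us treat all gauges at once.

**Lemma 1.** *It holds that $\|X\|_{g,r*}\ge\theta\|X\|_{\ell_1}$, with equality if*
$$r\,\sigma_1(X)\le\|X\|_{\ell_1}.\tag{4}$$
*If $X=\mathcal D_\tau(Z)\neq0$ satisfies (4), then $X=\operatorname{prox}_{\gamma\|\cdot\|_{g,r*}}(Z)$. If in addition no singular value of $Z$ equals $\tau$, then $(t,s)=(r,\operatorname{rank}(X)-r)$.*

*Proof.* If $\operatorname{rank}(X)\le r$, averaging over permutations of the first $r$ singular values gives $\|X\|_g\ge\theta\|X\|_{\ell_1}$. This convex lower bound passes to the envelope.

If $X\ne0$ satisfies (4), then $r\sigma(X)/\|X\|_{\ell_1}$ has entries in $[0,1]$ that sum to $r$. It is therefore a convex combination of $0/1$ vectors with $r$ ones. Hence $X$ is a convex combination of rank-$r$ matrices of $g$-norm $\theta\|X\|_{\ell_1}$, which gives equality.

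Now $\mathcal D_\tau(Z)$ minimizes a lower bound on the proximal objective, and the bound is attained there. So it is the proximal point. Finally, $y_j=\min\{\sigma_j(Z),\tau\}$, and (4) implies $\operatorname{rank}(X)\ge r$. This gives the values of $t$ and $s$. ∎

## 4 Parameter Paths

### 4.1 Prescribed paths

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $n,R,K$ be positive integers with $CK\le\min\{R,n-R\}$. Then there are an index set $\mathcal I$, an integer $R_0>R$, a matrix $Z^\star$, and a dyadic $n\times n$ matrix $N$ of rank $R$ whose nonzero singular values equal one, such that the statements below hold.*

*Let $g$ be any symmetric gauge function, let $1\le r\le R$ and $\gamma>0$, and set $\bar X=\tau N$.*

1. *The matrix $\bar X$ is the unique solution of (1).*
2. *For every sequence $a_0,a_1,\dots$ in $\{0,\dots,K\}$ and every $\varepsilon>0$, there is a starting point $Z_0$ for which (2) satisfies, for all $i\ge0$,*
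$$\|Z_i-\tau Z^\star\|_{\ell_2}\le\varepsilon\,(4/5)^i,\qquad \operatorname{rank}(X_i)=R_0+a_i,\qquad (t_i,s_i)=(r,\;R_0-r+a_i).$$
3. *Each finite initial part of this path of ranks and parameters is shared by all starting points in some neighborhood of $Z_0$.*

The proof is in Appendix A.5. For $r=R$ the solution meets the rank constraint, as in the case study of [10]. For $r=1$ the theorem concerns ordinary nuclear norm completion.

### 4.2 Computational Complexity

A *search rule* is a deterministic procedure that knows the problem data. In iteration $i$ it asks yes/no questions about the run and then announces the correct value of $s_i$. Its questions, its decision to stop and its announcement are functions of all answers received so far.

The questions are unrestricted. In particular, the model contains the inequality tests of [10, Algorithm 1], combined with any way of predicting $(t_i,s_i)$ from earlier values. Let $q_T$ be the number of questions asked in the first $T$ iterations.

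**Corollary 1.** *For every $g$, $\gamma>0$ and $1\le r<n$, there is an $n\times n$ problem (1) with a unique solution on which every search rule satisfies*
$$\liminf_{T\to\infty}\frac{q_T}{T}\ \ge\ \log_2(n-r)-\log_2(2C)$$
*for some linearly convergent run of (2). If the solution is required to have rank $r$, the same holds with $\min\{r,n-r\}$ in place of $n-r$.*

The proof is in Appendix A.6. Since $t_i=r$ on the runs of Theorem 1, the bound holds even if the rule is told $t_i$. Given $t_i$, the search of [10] finds $s_i$ with at most $\lceil\log_2(n-r+1)\rceil$ tests and no memory. The worst-case average cost of the inner search is therefore
$$\log_2(n-r)+\mathcal O(1),$$
with or without warm starts. The bound counts tests rather than flops, and it says nothing about the outer search over $t$.

## 5 Construction: Matrix Completion

By Lemma 1 and scaling, it suffices to study
$$Z^+=Z+\Pi_{\mathcal L}\big(2\mathcal D_1(Z)-Z\big)-\mathcal D_1(Z)\tag{5}$$
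with data $N$, and to verify (4) afterwards. Our instance is a direct sum of blocks of the following kind.

**Definition 1.** A *design* consists of

- a group $B=\mathbb Z_2^d$ and a convolution $Q$ on $B$ with dyadic eigenvalues in $[-1,1]$;
- disjoint sets $\mathcal P,\mathcal K,\mathcal O\subset B$;
- a vector $\eta\in\mathbb R^B$ with $\eta=1$ on $\mathcal P\cup\mathcal K$, $|\eta|<1$ on $\mathcal O$, and $\eta=0$ elsewhere.

They must satisfy two conditions:

- **(D1)** $Q\eta=-\eta$.
- **(D2)** If $\xi$ is supported on $\mathcal P\cup\mathcal K$, is nonnegative on $\mathcal K$, and satisfies $Q\xi=\xi$, then $\xi=0$.

A design defines a completion problem as follows. Let $\lambda_k$ be the eigenvalue of $Q$ that belongs to the $k$-th Hadamard column. For large $p$, the group $\Gamma:=B\times\mathbb Z_2^p$ carries a function $m:\Gamma\to\{\pm1\}$ whose mean over each set $\{k\}\times\mathbb Z_2^p$ is $\lambda_k$. Identify $B$ with $B\times\{0\}$, and let $H$ be the Hadamard matrix of $\Gamma$. By (3), the symmetric orthogonal matrix
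$$\hat Q:=H\operatorname{diag}(m)H$$
has $Q$ as its principal submatrix on $B$. Since $\hat Q$ preserves lengths,
$$Q\xi=\pm\xi\iff\hat Q\xi=\pm\xi\qquad\text{for all }\xi\text{ supported on }B.\tag{6}$$

Set $\mathcal A:=\Gamma\setminus(\mathcal P\cup\mathcal K\cup\mathcal O)$ and
$$\Phi(z,w):=\begin{pmatrix}H\operatorname{diag}(z)H\\ H\operatorname{diag}(w)H\end{pmatrix},\qquad N:=\Phi(\mathbf 1_{\mathcal P},\mathbf 1_{\mathcal A}),\qquad Z^\star:=N+\Phi(\eta,\mathbf 1_{\mathcal A}).$$
The known entries are the whole lower half, together with the upper entries $(k,k')$ for which $m(k+k')=-1$.

The singular values of $Z^\star$ indexed by $\mathcal K$ lie exactly at the threshold, so they can change the rank. To describe the dynamics, define
$$\Lambda(\zeta)_k:=\begin{cases}\zeta_k,&k\in\mathcal P,\\ |\zeta_k|,&k\in\mathcal K,\\ -\zeta_k,&k\in\mathcal O,\\ 0,&k\in\mathcal A.\end{cases}$$

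**Proposition 1.** *For every design, $N$ is the unique completion of least nuclear norm. Moreover, let $(\zeta,\omega)$ be small, with $\omega$ supported on $\mathcal A$. Then (5) maps $Z^\star+\Phi(\zeta,\omega)$ to $Z^\star+\Phi(\zeta^+,\omega^+)$, where*
$$\zeta^+=\tfrac12\Big(\zeta+\hat Q\big(\Lambda(\zeta)+\varphi(\zeta,\omega)\big)\Big),\qquad\omega^+=\psi(\zeta,\omega).\tag{7}$$
*The maps $\varphi$ and $\psi$ are smooth, their values are supported on $\mathcal A$, and they vanish at the origin together with their first derivatives.*

We need two designs. The first switches one singular value on at freely chosen times within a residue class.

**Proposition 2.** *There are a design and positive integers $P,\kappa$ with the following property. Let $(b_i)_{i\ge0}$ be a binary sequence supported on one residue class modulo $P$, and let $\delta>0$. Then (5) has an orbit such that, for all $i$, no singular value of $Z_i$ equals one and*
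$$\|Z_i-Z^\star\|_{\ell_2}\le\delta(3/4)^i,\qquad\operatorname{rank}\mathcal D_1(Z_i)=\operatorname{rank}(N)+\kappa+b_i.$$

The second supplies a slowly decaying singular value, which will secure (4).

**Proposition 3.** *There is a design with the following property. For every $\delta>0$, there are $c>0$ and an orbit of (5) such that, for all $i$:*

1. *$\|Z_i-Z^\star\|_{\ell_2}\le\delta(4/5)^i$, and no singular value of $Z_i$ equals one.*
2. *$\mathcal D_1(Z_i)$ has exactly $\operatorname{rank}(N)+1$ nonzero singular values. One of them is a number $\beta_i\ge c(3/4)^i$, and all the others lie within $\delta\beta_i$ of one.*

The three propositions are proved in Appendices A.2–A.4.

## 6 Conclusion

A unique solution of rank $r$ and fast linear convergence do not force the search parameters of [10] to settle. On one fixed completion problem, the rank of the Douglas–Rachford iterates can follow every sequence in an interval of length proportional to $\min\{r,n-r\}$. In the yes/no test model, warm starts therefore improve the worst case of the inner binary search by at most an additive constant.

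A guarantee for warm starts needs a further hypothesis, such as the non-degeneracy used in [11, 12]. We have not determined whether arbitrary paths occur from $Z_0=0$, or whether $t_i$ can be prescribed together with $s_i$.

## A Appendix

### A.1 Absolute Value Recursions

We first construct a recursion $v_{i+1}=v_i+M|v_i|$, with $M$ small, whose signs can be prescribed. A sequence of vectors is called *regular* if the moduli of its entries are bounded above and bounded away from zero. The bracket $[\cdot]$ equals one if its argument is true and zero otherwise. Congruences are modulo $P$.

**Lemma A.1.** *For every $P\ge8$ there are a regular $P$-periodic sequence of dyadic vectors $c_i$ and a dyadic matrix $M_c$ such that*
$$c_{i+1}=c_i+M_c|c_i|,\qquad|M_c|_\Sigma=\mathcal O(1/P).$$
*Moreover, every $P$-periodic dyadic sequence is a dyadic linear combination of the entries of $|c_i|$.*

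*Proof.* Let $\vartheta=2\pi/P$, and let $\delta<1-\cos\vartheta$ be a power of two. For $0\le j<P$, set $f_j(i)=\cos(\vartheta(i-j))-1+\delta$. This equals $\delta$ if $i\equiv j$ and lies in $(-2,0)$ otherwise. Let $c_i$ have the entries
$$1,\quad2+\cos\vartheta i,\quad2+\sin\vartheta i,\quad\delta f_j(i),\quad\delta(2+f_j(i))\qquad(0\le j<P).$$
Then
$$|\delta f_j(i)|+|\delta(2+f_j(i))|-2\delta=2\delta^2\,[i\equiv j].\tag{8}$$

Each entry of $c_{i+1}-c_i$ is a linear combination of $\cos\vartheta i$ and $\sin\vartheta i$, and hence of the first three entries of $|c_i|$. The coefficients are $\mathcal O(\vartheta)$ in the first three rows and $\mathcal O(\delta\vartheta)$ in the other $2P$ rows. Thus $c_{i+1}=c_i+M_0|c_i|$ for a real matrix with $|M_0|_\Sigma=\mathcal O(1/P)$.

Now replace $M_0$ and the finitely many sine and cosine values by close dyadic approximations, keeping $\cos0=1$. No entry of $c_i$ changes sign, so (8) still holds. This proves the last assertion.

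The residual $c_{i+1}-c_i-M_0|c_i|$ is now periodic, dyadic and as small as we like. By (8) it equals $L_0|c_i|$, where $L_0$ is dyadic and as small as we like. Take $M_c=M_0+L_0$. ∎

**Lemma A.2.** *For every $\mu>0$ there are an integer $P$ and a dyadic square matrix $M$ with zero diagonal, zero last column and $|M|_\Sigma\le\mu$, such that the following holds. For every binary sequence $(b_i)_{i\in\mathbb Z}$ supported on one residue class, the recursion $v_{i+1}=v_i+M|v_i|$ has a regular solution whose last entry is positive exactly when $b_i=1$.*

*Proof.* The recursion is invariant under time shifts, so we may assume that the residue class is $0$. Let $P\ge8$ be a power of two, let $h=4/P$, and set $d_i=b_{P\lfloor i/P\rfloor}$. Define the weighted averages
$$x_i=h\sum_{j\ge0}(1+h)^{-j-1}d_{i+j},\qquad y_i=h\sum_{j\ge1}(1-h)^{j-1}d_{i-j}.$$
They lie in $[0,1]$ and satisfy
$$x_{i+1}-x_i=h(x_i-d_i),\qquad y_{i+1}-y_i=h(d_i-y_i).\tag{9}$$

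Let $o_i=0$ if $i\bmod P<P/2$, and $o_i=1$ otherwise.

- If $o_i=0$, then $d_i=\dots=d_{i+P/2}$, so $|x_i-d_i|\le(1+h)^{-P/2}\le1/3$.
- If $o_i=1$, then $d_{i-P/2}=\dots=d_i$, so $|y_i-d_i|\le(1-h)^{P/2}\le1/3$.

Consequently, the sequence
$$u_i=\Big(x_i+1,\ y_i+1,\ x_i-o_i-\tfrac38,\ x_i-o_i-\tfrac58,\ y_i+o_i-\tfrac{11}8,\ y_i+o_i-\tfrac{13}8,\ x_i-\tfrac32+[i\equiv0]\Big)$$
is bounded, and all its entries have modulus at least $1/24$. Its last entry is positive exactly when $b_i=1$.

The function $\tfrac12+2|\cdot-\tfrac38|-2|\cdot-\tfrac58|$ equals $0$ below $3/8$ and $1$ above $5/8$. Applying it to $x_i-o_i$ and to $y_i+o_i-1$, and adding the results, gives
$$d_i=1+2\big(|u_{i,3}|-|u_{i,4}|+|u_{i,5}|-|u_{i,6}|\big).$$
Also $x_i=|u_{i,1}|-1$ and $y_i=|u_{i,2}|-1$. Substituting into (9) yields
$$u_{i+1}=u_i+S|u_i|+p_i.$$
Here $S$ is dyadic with zero last column and $|S|_\Sigma\le63h$, and $p_i$ is dyadic and $P$-periodic. Neither depends on $(b_i)$.

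By Lemma A.1, $p_i=L|c_i|$ with $L$ dyadic. For a dyadic $\delta'>0$, the vector $v_i=(c_i,\delta'u_i)$ therefore solves the recursion with
$$M=\begin{pmatrix}M_c&0\\ \delta'L&S\end{pmatrix}.$$
Choose $P$ large and then $\delta'$ small, so that $|M|_\Sigma\le\mu/2$. To obtain a zero diagonal, replace $v_i$ by $(v_i,v_i)$ and $M$ by $\begin{pmatrix}0&M\\M&0\end{pmatrix}$. ∎

The matrix $\hat Q$ in (7) is symmetric, so we need a symmetric version of this recursion.

**Lemma A.3.** *There are positive integers $P,D,\kappa$ and a symmetric dyadic $D\times D$ matrix $W$ with zero diagonal and $|W|_\Sigma\le1/10$, such that the following holds. For every $(b_i)$ as in Lemma A.2, there are regular sequences $e_i,e_i'\in\mathbb R^D$ with*
$$e_{i+1}-e_i=e'_{i+1}-e'_i=W\bar e_i,\qquad\bar e_i:=\tfrac12\big(|e_i|+|e_i'|\big).$$
*Together, $e_i$ and $e_i'$ have exactly $\kappa+b_i$ positive entries.*

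*Proof.* Take $M\in\mathbb R^{d\times d}$ and $v_i$ from Lemma A.2 with $\mu=1/1440$. Let $E$ be block diagonal with $d$ column blocks. The first $d-1$ are $(1,-1)^{\mathsf T}$, and the last is $(3,4,-5)^{\mathsf T}$. Then
$$|Ev|=|E||v|,\qquad E^{\mathsf T}|E|=0,\qquad|E|^{\mathsf T}|E|=\operatorname{diag}(2,\dots,2,50).$$
Set
$$W=\tfrac12\big(EM|E|^{\mathsf T}+|E|M^{\mathsf T}E^{\mathsf T}\big).$$
This matrix is symmetric and dyadic, it has zero diagonal, and $|W|_\Sigma\le144|M|_\Sigma$. Since the last column of $M$ vanishes, $W|E|=EM$.

Obtain $v_i'$ from $v_i$ by adding to the last entry a constant so large that this entry always exceeds one. Put $e_i=Ev_i$ and $e_i'=Ev_i'$. Since $M|v_i'|=M|v_i|$, we have $W\bar e_i=EM|v_i|$, which is the increment of both sequences. Finally, $e_i$ has $d+b_i$ positive entries and $e_i'$ has $d+1$. ∎

### A.2 Proof to Proposition 1

*Optimality.* Let $G=\Phi(\eta,\mathbf 1_{\mathcal A})$. By (D1) and (6), $H\eta$ vanishes wherever $m=1$. By (3), $G$ is therefore supported on known entries. Its spectral norm is at most one, and $\langle G,N\rangle=\|N\|_{\ell_1}$. Hence every completion $X$ satisfies
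$$\|X\|_{\ell_1}\ge\langle G,X\rangle=\|N\|_{\ell_1}.$$

*Uniqueness.* Suppose equality holds, and let $X=\sum_j\sigma_ju_jv_j^{\mathsf T}$ be a singular value decomposition with all $\sigma_j>0$. Then $Gv_j=u_j$ and $G^{\mathsf T}u_j=v_j$. So the matrix $S=H\big(\sum_j\sigma_jv_jv_j^{\mathsf T}\big)H$ is positive semidefinite, and
$$X=GHSH,\qquad\operatorname{diag}(\eta^2+\mathbf 1_{\mathcal A})\,S=S.$$
The second identity shows that the rows of $S$ in $\mathcal O$ vanish. Since the lower half of $X$ is known, the rows of $S$ in $\mathcal A$ are those of the identity matrix. Thus the upper half of $X-N$ is $H\Delta H$, where $\Delta=S-\operatorname{diag}(\mathbf 1_{\mathcal P\cup\mathcal A})$ is supported on $(\mathcal P\cup\mathcal K)^2$.

For $l\in\Gamma$, define $\xi^l_k=\Delta_{k,k+l}$. Then
$$(H\Delta H)_{kk'}=|\Gamma|^{-1/2}\sum_l(-1)^{k'\cdot l}(H\xi^l)_{k+k'}.$$
Fix a value of $k+k'$ at which $m=-1$. The left side vanishes for every $k'$, so each $H\xi^l$ vanishes at this value. Hence $\hat Q\xi^l=\xi^l$, and $Q\xi^l=\xi^l$ by (6).

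On $\mathcal K$, the vector $\xi^0$ consists of diagonal entries of $S$ and is nonnegative. So (D2) gives $\xi^0=0$. By semidefiniteness, the rows of $S$ in $\mathcal K$ vanish. Every $\xi^l$ then vanishes on $\mathcal K$, and (D2) gives $\Delta=0$.

*Dynamics.* The singular values of $\Phi(z,w)$ are the lengths of the pairs $(z_k,w_k)$. The operator $\mathcal D_1$ shortens each pair by one, or sets it to zero if it is shorter. In particular, $\mathcal D_1(Z^\star)=N$. Since $G$ is supported on known entries, $Z^\star$ is a fixed point of (5).

Write $Y=2\mathcal D_1(Z)-Z$. Then $Z^+=\frac12(Z+Y)$ on unknown entries, and $Z^+=\frac12(Z-Y)+N$ on known entries. If the perturbation $\Phi(\zeta,\omega)$ changes $Y$ by $\Phi(\varrho,\varrho')$, then (3) gives
$$\zeta^+=\tfrac12(\zeta+\hat Q\varrho),\qquad\omega^+=\tfrac12(\omega-\varrho').$$

For $k$ in $\mathcal P$, $\mathcal K$ and $\mathcal O$, the pair of $Z^\star$ is $(2,0)$, $(1,0)$ and $(\eta_k,0)$, respectively. In these cases $(\varrho_k,\varrho_k')=(\Lambda(\zeta)_k,0)$. For $k\in\mathcal A$, the pair is $(0,2)$, and
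$$(\varrho_k,\varrho'_k)=(\zeta_k,\,2+\omega_k)\left(1-\frac{2}{\sqrt{\zeta_k^2+(2+\omega_k)^2}}\right).$$
This expression is smooth near the origin and equals $(0,\omega_k)$ to first order. This proves (7). ∎

### A.3 Proof to Proposition 2

Take $P,D,\kappa,W$ from Lemma A.3, and extend $(b_i)$ by zeros to $i<0$.

*The design.* Let $B=\mathbb Z_2^D\times\mathbb Z_2^3$, with elements $(k_0,k_1,k_2,k_3)$, and let $\iota_1,\dots,\iota_D$ be the unit vectors of $\mathbb Z_2^D$. Let $\tilde W$ be the convolution on $\mathbb Z_2^D$ whose $(k_0,k_0')$ entry is $W_{jl}$ if $k_0+k_0'=\iota_j+\iota_l$ with $j\ne l$, and zero otherwise. Its principal submatrix on $\{\iota_1,\dots,\iota_D\}$ is $W$. Its eigenvalues have the form $\sum_{j<l}\pm W_{jl}$, so they are dyadic and have modulus at most $1/20$.

With $F=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $J=\frac12(I+F)$, define
$$Q=\big(\tilde W\otimes I\otimes(I-F)-I\otimes F\otimes J\big)\otimes J.\tag{10}$$
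The eigenvalues of $Q$ are $0$, $\pm1$, and twice those of $\tilde W$. The eigenspace for $+1$ consists of the vectors that are odd in $k_1$ and independent of $k_2,k_3$.

The *pair* $(j,k_1,k_2)$ consists of the two indices $(\iota_j,k_1,k_2,0)$ and $(\iota_j,k_1,k_2,1)$.

- The pairs $(j,0,0)$ are called *active*. Both of their indices are put in $\mathcal K$.
- The other pairs are called *passive*. The first index is put in $\mathcal P$ and the second in $\mathcal K$.

Let $\mathcal O=\emptyset$. Then $\eta$ is independent of $k_1,k_2,k_3$, and (10) gives (D1). A vector $\xi$ as in (D2) equals $(-1)^{k_1}\xi_j$ on the pair $(j,k_1,k_2)$, for some numbers $\xi_j$. Every pair meets $\mathcal K$, so both $\xi_j\ge0$ and $-\xi_j\ge0$. This proves (D2).

*A first-order orbit.* We construct a solution of
$$\bar\zeta_{i+1}=\bar\zeta_i+\hat Q\Lambda(\bar\zeta_i).\tag{11}$$
Let $c_0=1+\sup_{i,j}|e_{i,j}|$, and assign the following values.

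| Pair | Entries of $\bar\zeta_i$ |
|---|---|
| $(j,0,0)$ | $e_{i,j}$ and $e'_{i,j}$ |
| $(j,0,1)$ | both equal to $-c_0-e_{i,j}$ |
| $(j,1,0)$ and $(j,1,1)$ | all equal to $-1-\frac12\sum_{0\le l<i}\bar e_{l,j}$ |

On a passive pair, the two entries are equal and negative. So $\Lambda$ gives them opposite values, which the last factor $J$ in (10) annihilates. On the active pair $(j,0,0)$, this factor produces $\bar e_{i,j}$. Hence $Q\Lambda(\bar\zeta_i)$ takes the values $(W\bar e_i)_j$, $-(W\bar e_i)_j$ and $-\frac12\bar e_{i,j}$ in the three rows of the table. By Lemma A.3, (11) holds on $\mathcal P\cup\mathcal K$.

On $\mathcal A$, start from zero and use (11) as the definition. These entries do not affect $\Lambda$. The resulting solution has size $\mathcal O((i+1)^2)$. Its entries in $\mathcal K$ are bounded away from zero, and exactly $\kappa+b_i$ of them are positive.

*An adapted norm.* Let $S_i$ be the diagonal matrix with entries $1$ on $\mathcal P$, the signs of $\bar\zeta_i$ on $\mathcal K$, and $0$ on $\mathcal A$. Split $\mathbb R^\Gamma$ orthogonally into four spaces:

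- $V_1$ consists of the vectors supported on the pairs and odd in $k_3$.
- $V_2$ consists of the vectors supported on the active pairs and even in $k_3$.
- $V_3$ consists of the vectors supported on the passive pairs and even in $k_3$.
- $V_4$ consists of the vectors supported on $\mathcal A$.

The last factor in (10) shows that the range of $\hat QS_i$ is orthogonal to $V_1$. It also shows that $\hat QS_iV_3\subset V_4$, because $S_iV_3\subset V_1$ and $QV_1=0$. Further, $S_iV_4=0$. So $\hat QS_i$ is block lower triangular, and only its diagonal block on $V_2$ can be nonzero.

That block is $W$ times a diagonal matrix with entries in $\{0,\pm1\}$, so it has norm at most $1/10$. All other blocks have norm at most one. In the norm $\|\xi\|:=\sum_{l=1}^430^{-l}\|\Pi_{V_l}\xi\|_2$, we obtain
$$\|\hat QS_i\|\le\tfrac1{10}+\tfrac3{30}=\tfrac15,\qquad\|(I+\hat QS_i)^{-1}\|\le\tfrac54.\tag{12}$$

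*The exact orbit.* For small $\epsilon>0$, write $\zeta_i=\epsilon2^{-i}\bar\zeta_i+\xi_i$. Consider the Banach space of sequences $(\xi_i,\omega_i)_{i\ge0}$, with $\omega_i$ supported on $\mathcal A$, under the norm $\sup_i3^i\max\{\|\xi_i\|,\|\omega_i\|_2\}$. On its closed ball of radius $\epsilon^{3/2}$, define a map by
$$\xi_i\leftarrow(I+\hat QS_i)^{-1}\big(2\xi_{i+1}-\hat Q\varphi(\zeta_i,\omega_i)\big),\qquad\omega_0\leftarrow0,\qquad\omega_{i+1}\leftarrow\psi(\zeta_i,\omega_i).$$

By (12), the term containing $\xi_{i+1}$ has Lipschitz constant at most $\frac54\cdot\frac23=\frac56$. All arguments of $\varphi$ and $\psi$ are $\mathcal O(\epsilon)$, so the other terms have Lipschitz constant $\mathcal O(\epsilon)$. The image of the zero sequence has norm
$$\sup_i\ 3^i\cdot\mathcal O\big(\epsilon^24^{-i}(i+1)^4\big)=\mathcal O(\epsilon^2).$$
For small $\epsilon$, the map is therefore a contraction of the ball into itself, and it has a fixed point.

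At this fixed point, $\xi_i=\mathcal O(\epsilon^{3/2}3^{-i})$. For small $\epsilon$, the entries of $\zeta_i$ in $\mathcal K$ thus have the same strict signs as those of $\bar\zeta_i$, for all $i$. Hence $\Lambda(\zeta_i)=S_i\zeta_i$, and the fixed point equations together with (11) give (7).

The singular values of $Z_i=Z^\star+\Phi(\zeta_i,\omega_i)$ are close to $2$ on $\mathcal P\cup\mathcal A$ and equal $1+\zeta_{i,k}$ on $\mathcal K$. This gives the stated rank, and none of them equals one. Finally, $\|Z_i-Z^\star\|_{\ell_2}=\mathcal O(\epsilon(i+1)^22^{-i})$, which is at most $\delta(3/4)^i$ for small $\epsilon$. ∎

### A.4 Proof to Proposition 3

Take $B=\mathbb Z_2^2$, $\mathcal P=\emptyset$, $\mathcal K=\{0\}$, $\mathcal O=B\setminus\{0\}$, and
$$Q=-I+\tfrac18\mathbf 1\mathbf 1^{\mathsf T},\qquad\eta=\big(1,-\tfrac13,-\tfrac13,-\tfrac13\big).$$
The eigenvalues of $Q$ are $-1$ and $-\frac12$, so (D2) holds. Since $\eta$ sums to zero, (D1) holds.

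Let $\xi$ be supported on $\mathcal O$ and sum to zero. Then $\hat Q\xi=-\xi$ by (6), and (7) gives $\langle\xi,\zeta^+\rangle=\langle\xi,\zeta\rangle$. Hence the subspace on which $\zeta$ is constant over $\mathcal O$ is invariant. We restrict (7) to this subspace, and write $\alpha$ for the constant and $\beta$ for the entry in $\mathcal K$.

For $\beta>0$, the map (7) agrees with the smooth map obtained by replacing $|\beta|$ with $\beta$. The linear part of that map is block triangular. Its diagonal blocks are $\frac12I$ for the entries of $\zeta$ in $\mathcal A$, zero for $\omega$, and
$$\begin{pmatrix}\beta\\ \alpha\end{pmatrix}\mapsto\frac1{16}\begin{pmatrix}1&-3\\1&13\end{pmatrix}\begin{pmatrix}\beta\\ \alpha\end{pmatrix}.$$
Thus $\lambda=(7+\sqrt{33})/16\in(3/4,4/5)$ is a simple eigenvalue, and all other eigenvalues lie in $[0,1/2]$. An eigenvector $v$ for $\lambda$ has $\omega=0$ and can be scaled to have $\beta=1$.

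On the complementary invariant subspace, choose a norm in which the linear part has norm at most $3/5$. Write a state as $\nu v+\xi$, with $\xi$ in this subspace. Fix a small $\delta'>0$. If $\|\xi\|\le\delta'\nu$ and $\nu>0$ is small enough, the next state satisfies
$$\nu^+=\lambda\nu+\mathcal O(\nu^2)\in\big[\tfrac34\nu,\tfrac45\nu\big],\qquad\|\xi^+\|\le\tfrac35\delta'\nu+\mathcal O(\nu^2)\le\delta'\nu^+.$$

So the orbit of a small positive multiple $\nu_0v$ remains in this cone. For small $\delta'$ it satisfies $\beta_i\ge\nu_i/2>0$, and it is therefore an orbit of (7). The singular values of $Z_i$ are $1+\beta_i$ on $\mathcal K$ and close to $1/3$ on $\mathcal O$. On $\mathcal A$ they equal
$$2+\omega_{i,k}+\mathcal O(\nu_i^2)=2+\mathcal O(\delta'+\nu_0)\,\beta_i.$$
Choosing first $\delta'$ and then $\nu_0$ small proves both claims, with $c=\nu_0/2$. ∎

### A.5 Proof to Theorem 1

*The instance.* Form the direct sum of $KP$ blocks from Proposition 2 and one block from Proposition 3. Add zero columns to make it square. Its size $n_0$ and its rank $R_1$ satisfy $R_1\le n_0\le CK$ for an absolute constant $C$.

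Append an identity block of size $R-R_1\ge0$ and a zero block of size $n-n_0-(R-R_1)\ge0$. Call the result $N$. All entries outside the first $KP+1$ blocks are declared known. Let $Z^\star$ be the direct sum of the fixed points of these blocks, with $2I$ on the identity block and zero elsewhere.

Every completion is block diagonal, and the nuclear norm adds over the blocks. By Proposition 1, $N$ is the unique completion of least nuclear norm. Since $r\le R$, it satisfies (4). Lemma 1 now gives statement 1.

*The orbit.* The iteration (5) acts separately on each block. Keep the identity and zero blocks at their fixed points. In the block from Proposition 3, take an orbit with a small $\delta<1/(2R)$. This fixes $c$ and $(\beta_i)$.

Label the other blocks by $(l,j)\in\{1,\dots,K\}\times\{0,\dots,P-1\}$. In block $(l,j)$, apply Proposition 2 with a small $\delta<c/(2R)$ and
$$b_i=[\,i\equiv j\text{ and }a_i\ge l\,].$$
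At time $i$, these bits sum to $a_i$. Thus $X_i=\mathcal D_1(Z_i)$ has rank $R_0+a_i$, where $R_0=R+KP\kappa+1$. No singular value of $Z_i$ equals one. For small enough choices of $\delta$, we also have $\tau\|Z_i-Z^\star\|_{\ell_2}\le\varepsilon(4/5)^i$.

*The gauge.* Both $\mathcal D_1$ and the singular value map are nonexpansive. So each of the $R$ largest singular values of $X_i$ differs from one by less than $\beta_i/(2R)$, and $\beta_i$ is a further singular value. Therefore
$$r\,\sigma_1(X_i)\le R\,\sigma_1(X_i)<R+\tfrac12\beta_i<\|X_i\|_{\ell_1}.\tag{13}$$
By Lemma 1, $(\tau Z_i)$ is an orbit of (2) for the data $\tau N$, with the stated ranks and parameters. This proves statement 2.

Each iterate of (2) depends continuously on the starting point. The strict form of (4) given by (13) is an open condition, and so is the absence of singular values at the threshold. This proves statement 3. ∎

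### A.6 Proof to Corollary 1

For the first claim take $R=\max\{r,\lfloor n/2\rfloor\}$, so that $\min\{R,n-R\}\ge(n-r)/2$. For the second take $R=r$. Let $K=\lfloor\min\{R,n-R\}/C\rfloor$. If $K=0$, the claimed bound is negative and any fully observed rank-$r$ matrix will do. Otherwise, use the instance of Theorem 1. It suffices to prove the lower bound $\log_2(K+1)$.

Fix a search rule. Draw the $a_i$ independently and uniformly from $\{0,\dots,K\}$, and run (2) from a corresponding starting point. The string of answers received in the first $T$ iterations determines $a_0,\dots,a_{T-1}$. Fewer than $2^{q+1}$ binary strings have length at most $q$. Hence the inequality
$$q_T\le T\log_2(K+1)-2\log_2T$$
forces $(a_0,\dots,a_{T-1})$ into a fixed set of probability at most $2/T^2$.

By the Borel–Cantelli lemma, almost surely this happens for only finitely many $T$. Thus $\liminf_Tq_T/T\ge\log_2(K+1)$ for almost every sequence $(a_i)$. ∎
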